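\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\p}{\bm{\phi}}
\newcommand{\nn}{\bm{\nu}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ones}{\bm{e}}
\newcommand{\0}{\bm{0}}

\title{Homogeneity and the attainable combinations of desirable properties
in path-based Data Envelopment Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the general path-based scheme of Halick\'a, Trnovsk\'a, and \v{C}ern\'y under variable returns to scale, with positive data and positive evaluated units. Their homogeneity theorem, proved for proportional directions, is extended to directions that depend on the evaluated unit in any way and on the $n$ observations through any $k$ continuous statistics, where $n\ge 2k+3$. Homogeneity still forces the path functions of the scaled variables to be powers, up to an affine normalisation. With access to the whole sample, every pair of path functions admits a homogeneous model. With $d\ge3$ inputs and outputs in total, indication and strict monotonicity each need at least $n(d-2)$ statistics, and strongly efficient projections need at least $nd-2$, while $nd$ suffice.

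We also find all combinations of the ten desirable properties that a model in the scheme can satisfy. Exactly three are maximal. For $d\ge3$ and directions based on few statistics, exactly two are maximal, and each has six properties.
\end{abstract}

\section{Introduction}

Data Envelopment Analysis (DEA) rates a Decision Making Unit (DMU) against a technology built from observed inputs and outputs. In the \emph{path-based} models, as \citet{RS18} call them, the unit travels along a curve until it reaches the frontier, and the value of the curve parameter at that moment is its score. The radial, directional, and hyperbolic models are of this kind \citep{BCC84,CCF96,FGL85}. \citet{HTC24} placed them in one general scheme (GS), specified by two path functions and a direction, and tested the scheme against ten properties. These are unique projection (P1), indication (P2), strong efficiency of projections (P3), boundedness (P4), unit invariance (P5), translation invariance (P6), monotonicity (P7), strict monotonicity (P8), super-efficiency (P9), and homogeneity (P10).

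This paper asks what the scheme can achieve when the direction is not taken from a prescribed list. We work throughout with variable returns to scale (VRS), positive data, and positive evaluated units.

The starting point is the characterisation of homogeneity in \citet[Theorems 13--15]{HTC24}. With the proportional direction $(\x,\y)$ or its oriented versions, a model is homogeneous exactly when the relevant path functions are powers. This leads to the generalised distance function of \citet{CC99}. Constant directions and directions of the range type are shown to fail. The accompanying text asserts that no other GS model is homogeneous, but the theorems treat only these families.

Knowledge of (P2), (P3), and (P8) is similarly tied to particular directions. All three fail for positive directions \citep[Theorems 3 and 11]{HTC24}. The sequel \citep{HTC25} relates the three properties to each other and describes a narrow class of technologies and directions for which they hold. On the other hand, the reverse directional distance function of \citet{P16} shows that a direction chosen with full knowledge of the technology can reproduce a given score and projection. In the axiomatic literature, \citet{DK91} characterised the technologies that admit an input index with the indication, monotonicity, and homogeneity properties of \citet{FL78}. These include the DEA technologies; see also \citet{RS09}.

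We connect these negative and positive findings by counting how many continuous statistics of the sample the direction uses. Let $n$ be the number of DMUs and $d$ the total number of inputs and outputs. The standard directions use at most $d$ statistics, and the whole sample consists of $nd$ numbers. Our results are as follows.
\begin{enumerate}[(a)]
\item The power form of the path functions of the scaled variables, up to an affine normalisation, is necessary for homogeneity under \emph{every} direction rule that uses $k$ statistics with $n\ge2k+3$. The rule need not be continuous. If it does not use the data at all, the direction must also be proportional (Theorem~\ref{T:hom}).
\item With all $nd$ numbers available, any path functions admit a homogeneous model (Theorem~\ref{T:full}). So the range of $k$ in (a) has the right order in $n$ for fixed $d$, and the assertion mentioned above does not extend to unrestricted directions.
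\item For $d\ge3$, properties (P2) and (P8) each require $k\ge n(d-2)$, and (P3) requires $k\ge nd-2$ (Theorem~\ref{T:ind}). The last bound is within two of the optimum.
\item A set of properties is attainable in the scheme if and only if it lies in one of three explicit sets. For $d\ge3$ and rules as in (a), there are two such sets (Theorem~\ref{T:class}).
\end{enumerate}

Section~\ref{S2} fixes the setting. Section~\ref{S3} defines directions based on statistics and gives two tools. Section~\ref{S4} treats homogeneity and then the properties (P2), (P3), and (P8). Section~\ref{S5} constructs models and lists the attainable combinations, and Section~\ref{S6} concludes. Two longer proofs are in the appendix.

\section{Preliminaries}\label{S2}

A \emph{unit} is a vector $\z=(\x,\y)\in\R^m\times\R^s$, where $m,s\ge1$, and $d=m+s$. We write $\bar\z=(-\x,\y)$, so that a larger value of any component $\bar z_l$, $l=1,\dots,d$, is an improvement. The symbols $\ones$ and $\ones_l$ stand for a vector of ones and the $l$-th coordinate vector. A unit $\w$ \emph{dominates} $\z$, written $\w\succsim\z$, if $\bar\w\ge\bar\z$. The dominance is \emph{strict} if the inequality is strict in every component.

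\subsection{Technology set}

Let $\D_n\subset\R^{nd}$, $n\ge2$, consist of all data sets $D=(\z_1,\dots,\z_n)$ of positive units in which no variable is constant. The VRS technology $\T=\T(D)$ is the set of units dominated by a convex combination of $\z_1,\dots,\z_n$. It is a full-dimensional polyhedron, and
\begin{equation}\label{support}
\T=\{\z:\ \nn^T\bar\z\le h(\nn)\text{ for all }\nn\ge\0\},\qquad h(\nn)=\max_j\nn^T\bar\z_j .
\end{equation}
A unit strictly dominated by a member of $\T$ is interior to $\T$. A unit of $\T$ is \emph{strongly efficient} if no other unit of $\T$ dominates it. Such units are convex combinations of the data and hence positive. For $\z\in\T$, let $P(\z)$ maximise $\bar\w$ lexicographically over the compact set $\{\w\in\T:\w\succsim\z\}$. Then $P(\z)$ is strongly efficient and dominates $\z$.

\subsection{The general scheme}

As in \citet{HTC24}, the \emph{path functions} $\psi^x,\psi^y$ are smooth and satisfy $\psi^x(1)=\psi^y(1)=1$. The first is concave and strictly increasing, the second is convex and strictly decreasing, and each of their domains and images is either $\R$ or $(0,\infty)$.

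A \emph{direction rule} assigns a non-zero vector $\g=\g(\z,D)=(\g^x,\g^y)\ge\0$ to every data set $D$ and every positive unit $\z$. The path of $\z$ and its score are
\begin{equation}\label{GS}
\p(\theta)=\bigl(\x+(\psi^x(\theta)-1)\g^x,\ \y+(\psi^y(\theta)-1)\g^y\bigr),\qquad
\theta^*(\z)=\min\{\theta:\p(\theta)\in\T\}.
\end{equation}
Equivalently, $\bar\phi_l(\theta)=\bar z_l+a_l(\theta)g_l$, where $a_l=1-\psi^x$ for inputs and $a_l=\psi^y-1$ for outputs. Each $a_l$ is strictly decreasing and vanishes at $1$.

A \emph{GS model} consists of path functions and a direction rule for which the minimum in \eqref{GS} is attained whenever the programme is feasible.\footnote{To secure attainment, \citet{HTC24} ask that the image of $\psi^x$ be $\R$ when $\g^y=\0$. Requiring attainment directly also admits their input-oriented power models. Our constructions meet their condition whenever the image of $\psi^x$ is $\R$.} The point $\p(\theta^*)$ is the \emph{projection}. Since the path improves as $\theta$ decreases, the following facts are immediate. The projection lies on the boundary $\partial\T$. Units in $\T$ have $\theta^*\le1$, and strongly efficient units have $\theta^*=1$. A unit outside $\T$ has $\theta^*>1$ if its programme is feasible.

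\subsection{Desirable properties}

For real $p,q$ and $\mu>0$ put $\z[\mu]=(\mu^{-p}\x,\mu^{q}\y)$. A model has one of the properties below if the condition holds for all data sets and all positive units. We add ``on $\D_n$'' when only samples of size $n$ are involved.
\begin{enumerate}[(P1)]
\item The projection is unique.
\item A unit of $\T$ has score $1$ exactly when it is strongly efficient.
\item The projection of each unit of $\T$ is strongly efficient.
\item Scores of units of $\T$ lie in $[0,1]$.
\item Scores do not change when the variables are multiplied by positive constants.
\item Scores do not change under translations that keep the data and the unit positive.
\item If $\w,\z\in\T$ and $\w\succsim\z$, then $\theta^*(\w)\ge\theta^*(\z)$.
\item If $\w,\z\in\T$, $\w\succsim\z$, and $\w\ne\z$, then $\theta^*(\w)>\theta^*(\z)$.
\item The programme is feasible for units outside $\T$.
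\item For some fixed $p,q$, the model is \emph{homogeneous of degree} $(-p,q,1)$. That is, $\theta^*(\z[\mu])=\mu\,\theta^*(\z)$ whenever $\z\in\T$, $\mu>0$, and the programme for $\z[\mu]$ is feasible.
\end{enumerate}
The last definition is that of \citet{HTC24}, with their exponents $(\alpha,\beta)=(-p,q)$. The restriction to positive data and units makes our impossibility results stronger. Our constructions are claimed only on this domain.

Property (P1) always holds, and (P8) implies (P7). We also use the known implications (P3)$\Rightarrow$(P2) and (P8)$\Rightarrow$(P2). The first holds because a unit with score $1$ is its own projection. The second follows by comparing $\z$ with $P(\z)$.

\section{Directions based on summary statistics}\label{S3}

\begin{definition}
A direction rule \emph{uses $k$ statistics on $\D_n$} if there is a continuous map $S:\D_n\to\R^k$ such that $S(D)=S(D')$ implies $\g(\cdot,D)=\g(\cdot,D')$. A model is \emph{summary-based} if this holds for at least one pair $(n,k)$ with $n\ge2k+3$.
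\end{definition}

No regularity is imposed on the way the direction depends on the unit or on the value of $S$. Some regularity of $S$ itself is needed, since a discontinuous map can encode the sample in one real number. Measuring information by the dimension of a continuous message goes back to mechanism design \citep{MR74}.

\begin{remark}
The directions considered by \citet{HTC24} are built from the evaluated unit and from the ideal point, the ranges, the means, or the standard deviations of the sample. They use at most $d$ statistics for every $n$, so they are summary-based. The same is true of any rule built from a fixed number of moments, quantiles, or covariances. Every rule uses $nd$ statistics, with $S$ the identity.
\end{remark}

The first tool says that too few statistics leave one part of the sample completely undetermined. It is a variant of Lebesgue's covering theorem; see \citet{K14} and \citet{C23} for related statements. A proof is given in the appendix.

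\begin{lemma}\label{L:fibre}
Let $Q$ be a product of finitely many non-degenerate compact intervals, and let $S:Q^N\to\R^k$ be continuous with $k<N$. Then some level set of $S$ is mapped onto $Q$ by one of the $N$ projections $\pi_i:Q^N\to Q$.
\end{lemma}

The second tool works in the opposite situation, where the technology is known. It carries the idea of \citet{P16} over to general path functions.

\begin{lemma}\label{L:steer}
Let $\w\in\partial\T$ and $\z\ne\w$. Suppose that $0<t<1$ and $\w\succsim\z$, or that $t>1$ and $\z\succsim\w$. Put
\begin{equation}\label{steer}
g_l=(\bar w_l-\bar z_l)/a_l(t),\qquad l=1,\dots,d.
\end{equation}
If $\w$ is strongly efficient or $\g>\0$, then $\z$ has score $t$ and projection $\w$.
\end{lemma}
\begin{proof}
The vector $\g$ is non-negative and non-zero, and $\p(t)=\w$. For $\theta<t$, the point $\p(\theta)$ dominates $\w$ and differs from it. The dominance is strict if $\g>\0$. Under either hypothesis, $\p(\theta)\notin\T$.
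\end{proof}

\section{Properties of the general model}\label{S4}

\subsection{Homogeneity}

We first identify the possible degrees.

\begin{lemma}\label{L:degree}
If a GS model is homogeneous of degree $(-p,q,1)$ on $\D_n$ for some $n\ge3$, then $p,q\ge0$ and $(p,q)\ne(0,0)$.
\end{lemma}
\begin{proof}
Otherwise, for positive $\z$, the unit $\z[2]$ equals $\z$ or fails to dominate it. Take as data $\z$, $\z[2]$, and $n-2$ positive units strictly dominated by both. Then $\z$ is strongly efficient and $\z[2]\in\T$. This gives $1\ge\theta^*(\z[2])=2$, a contradiction.
\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{T:hom}
Fix path functions, exponents $p,q\ge0$ that are not both zero, and integers $k\ge0$ and $n\ge2k+3$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Some GS model with these path functions uses $k$ statistics on $\D_n$ and is homogeneous of degree $(-p,q,1)$ on $\D_n$.
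\item There is $c>0$ such that, for all $\theta>0$,
\begin{equation}\label{power}
\psi^x(\theta)=1+c(\theta^p-1)\ \text{ if }p>0,\qquad \psi^y(\theta)=\theta^{-q}\ \text{ if }q>0 .
\end{equation}
\end{enumerate}
If (ii) holds, then the rule
\begin{equation}\label{prop}
\g^x=\begin{cases}\x/c,&p>0,\\ \0,&p=0,\end{cases}\qquad
\g^y=\begin{cases}\y,&q>0,\\ \0,&q=0,\end{cases}
\end{equation}
gives a model that is homogeneous of this degree for every sample size. No other rule that is independent of the data does so on $\D_n$.
\end{theorem}

The proof uses a family of technologies with $N$ frontier pieces that can be moved independently. Define
\[
\iota(\xi,\eta)=(\xi\ones,\eta\ones)\in\R^m\times\R^s,\qquad
\rho(\x,\y)=(\min_l x_l,\ \max_l y_l)\in\R^2 .
\]
Note that $\iota(\rho(\z))\succsim\z$ for every unit $\z$. The family is constructed in the appendix.

\begin{lemma}\label{L:family}
Let $p,q\ge0$, $K>1$, $N\ge1$, $n\ge2N+1$, and $Q=[1/K,K]\times[1,2]\times[0,1]^d$. There are positive units $\z^1,\dots,\z^N$ in the range of $\iota$ and a continuous map from $Q^N$ to $\D_n$ with the following properties. For every parameter $(t_i,\sigma_i,\om_i)_{i=1}^N$, the corresponding technology $\T$ and the units $\w^i=\z^i[1/t_i]$ satisfy:
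\begin{enumerate}[(a)]
\item $\w^i$ is strongly efficient.
\item If $\om_i=\0$ and $\z\in\partial\T$ dominates $\z^i$ or is dominated by it, then $\rho(\z)$ lies on a line $L_i$ through $\rho(\w^i)$. This line depends on the parameter only through $(t_i,\sigma_i)$, and different values of $\sigma_i$ give different lines.
\item If $\om_i=\ones_l$, then every unit $\z$ with $\w^i\succsim\z$ and $\bar z_l<\bar w^i_l$ is interior to $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:hom}]
Assume (i) and fix $K>1$. Apply Lemma~\ref{L:family} with $N=k+1$, and then Lemma~\ref{L:fibre} to the statistics of the resulting data sets. We obtain an index $i$ and a collection of data sets with equal statistics, in which $(t_i,\sigma_i,\om_i)$ takes every value in $Q$. The unit $\z=\z^i=(\x,\y)$ has the same direction $\g$, and so the same path $\p$, for all these data sets. Write $\w(t)=\z[1/t]$. Call $t\in[1/K,K]$ \emph{reachable} if $\w(t)$ dominates some point of the path.

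\emph{Step 1: $\p(t)=\w(t)$ for every reachable $t$.} Take any data set in the collection with $t_i=t$. By Lemma~\ref{L:family}(a), the unit $\w(t)$ lies in $\T$ and has score $1$. The programme for $\z=\w(t)[t]$ is feasible because $t$ is reachable. Homogeneity gives $\theta^*(\z)=t$, so $\p(t)\in\partial\T$.

The point $\p(t)$ dominates $\z$ or is dominated by it. Choose data sets with $(\sigma_i,\om_i)=(1,\0)$ and $(2,\0)$. By Lemma~\ref{L:family}(b), $\rho(\p(t))$ lies on two different lines through $\rho(\w(t))$. Thus $\rho(\p(t))=\rho(\w(t))$, and so $\w(t)=\iota(\rho(\p(t)))\succsim\p(t)$. If these two units differed in component $l$, a data set with $t_i=t$ and $\om_i=\ones_l$ would make $\p(t)$ interior by Lemma~\ref{L:family}(c). This is impossible, so they are equal.

\emph{Step 2: every $t\in[1/K,K]$ is reachable.} All $t\le1$ are reachable, since $\w(t)\succsim\z=\p(1)$. Step 1 with $t=1/K$ shows that $\g^x>\0$ if $p>0$ and $\g^x=\0$ if $p=0$. The same holds for $\g^y$ and $q$. The reachable values form an interval; let $t_0\ge1$ be its supremum. By continuity, $\p(t_0)=\w(t_0)$. Hence $\p(t_0+1)$ is strictly worse than $\w(t_0)$ in each component where $\w(t)$ varies with $t$, and equal to it in the other components. Therefore $\w(t)\succsim\p(t_0+1)$ for all $t$ near $t_0$. It follows that $t_0=K$ and that $K$ is reachable.

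\emph{Step 3: the path functions.} We have shown that
\begin{equation}\label{ident}
(\psi^x(t)-1)\g^x=(t^p-1)\x,\qquad(\psi^y(t)-1)\g^y=(t^{-q}-1)\y,\qquad t\in[1/K,K].
\end{equation}
If $p>0$, the ratio $(\psi^x(t)-1)/(t^p-1)$ is thus a positive constant on $[1/K,K]\setminus\{1\}$. As $K$ is arbitrary, it is a constant $c$ on $(0,\infty)\setminus\{1\}$. Likewise, if $q>0$, then $\psi^y(t)=1+c'(t^{-q}-1)$ for $t>0$. The infimum $1-c'$ of $\psi^y$ must be $0$ or $-\infty$, so $c'=1$. This proves (ii).

\emph{Step 4: the converse.} Under \eqref{power} and \eqref{prop}, the path of any positive unit $\z$ is $\p(t)=\z[1/t]$ for $t>0$. It lies outside $\T$ for small $t$, because the data are positive. So a feasible programme attains its minimum, which is
\begin{equation}\label{H}
H(\z)=\min\{t>0:\ \z[1/t]\in\T\}.
\end{equation}
The substitution $t\mapsto\mu t$ gives $H(\z[\mu])=\mu H(\z)$. The rule \eqref{prop} needs no statistics, so (i) holds.

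\emph{Step 5: uniqueness.} Let a homogeneous model have a rule $\g(\z)$ that is independent of the data. Steps 1--3 with $N=1$ show, by \eqref{ident}, that \eqref{prop} holds at the unit $\z^1$, which does not depend on the rule. Any positive unit equals $C\z^1$ for a positive diagonal matrix $C$. The rule $\z\mapsto C^{-1}\g(C\z)$ is also independent of the data and homogeneous, so it too satisfies \eqref{prop} at $\z^1$. This is \eqref{prop} for $\g$ at $C\z^1$.
\end{proof}

\begin{remark}
Concavity in \eqref{power} forces $p\le1$. If the domain of $\psi^x$ is $(0,\infty)$, as it must be when $0<p<1$, then the condition on the image gives $c=1$. For linear paths, $\psi^x(\theta)=\theta$ and $\psi^y(\theta)=2-\theta$, no summary-based model is homogeneous of any degree with $q>0$.
\end{remark}

Some bound on $k$ in Theorem~\ref{T:hom} is necessary. For $p,q>0$, the function $H$ in \eqref{H} is finite at all positive units. Up to the normalisation of the exponents, it is the distance function of \citet{CC99}.

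\begin{theorem}\label{T:full}
Let $p,q>0$.
\begin{enumerate}[(a)]
\item For any path functions, there is a positive direction rule, continuous in $(\z,D)$, whose score is $H$. This model satisfies (P1), (P4), (P5), (P7), (P9), and (P10).
\item Every GS model that satisfies (P9) and is homogeneous of degree $(-p,q,1)$ has score $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $t=H(\z)$, put
\[
\g^x=\frac{t^p-1}{\psi^x(t)-1}\,\x,\qquad \g^y=\frac{t^{-q}-1}{\psi^y(t)-1}\,\y .
\]
At $t=1$ the fractions are replaced by their limits, which are positive and finite because the derivatives of the path functions do not vanish. For $t\ne1$, Lemma~\ref{L:steer} with $\w=\z[1/t]$ gives $\theta^*(\z)=t$. For $t=1$, the unit lies on $\partial\T$ and $\g>\0$, so its score is $1$. The listed properties are immediate from \eqref{H}.

By \eqref{support}, $H(\z)$ is the only zero of $t\mapsto\max_{\nn}\{\nn^T\overline{\z[1/t]}-h(\nn)\}$, where $\nn$ ranges over the unit simplex. This function is strictly decreasing in $t$ and jointly continuous in $(t,\z,D)$. Hence $H$ and $\g$ are continuous.

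(b) Let $\w\in\partial\T$ be positive. For $\mu>1$ we have $\w[\mu]\notin\T$, so $\mu\theta^*(\w)=\theta^*(\w[\mu])>1$. Therefore $\theta^*(\w)=1$. Every positive unit $\z$ equals $\w[H(\z)]$ for such a $\w$, which gives $\theta^*(\z)=H(\z)$.
\end{proof}

\begin{remark}
For $p,q>0$, the least number of statistics needed for homogeneity on $\D_n$ is $0$ if \eqref{power} holds. Otherwise it lies between $\lfloor(n-1)/2\rfloor$ and $nd$. For linear paths and $p=q=1$, the rule in (a) is $(\x,\y/H(\z))$. The use of directional models to obtain the hyperbolic score is due to \citet{F16}.
\end{remark}

\subsection{Indication, strong efficiency of projections, and strict monotonicity}

These properties require directions with zero components. The next theorem shows that placing the zeros correctly takes a large part of the information in the sample.

\begin{theorem}\label{T:ind}
Let $d\ge3$ and $n\ge2$, and let a GS model use $k$ statistics on $\D_n$.
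\begin{enumerate}[(a)]
\item If it satisfies (P2) or (P8) on $\D_n$, then $k\ge n(d-2)$.
\item If it satisfies (P3) on $\D_n$, then $k\ge nd-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts (P2) holds. Let $\mathcal U\subset\D_n$ consist of the data sets with first inputs $x_{11}<\dots<x_{1n}$ such that, for each $l\ge2$, the piecewise linear function $f_l$ through the points $(x_{1j},\bar z_{lj})$ has positive and strictly decreasing slopes. The set $\mathcal U$ is open. It contains the data set $D^0$ in which DMU $j$ has first input $j$, all other inputs $1/j$, and all outputs $\sqrt j$. Extend $f_l$ by a constant to the right of $x_{1n}$. Then
\begin{equation}\label{chain}
\T=\{\z:\ x_1\ge x_{11},\ \ \bar z_l\le f_l(x_1)\text{ for }l=2,\dots,d\}.
\end{equation}
Indeed, the right-hand side is convex, contains the data, and contains every unit dominated by one of its members. Conversely, each of its members is dominated by a convex combination of two consecutive DMUs.

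We claim that, for a positive unit $\z\in\T$ that is not strongly efficient and any $l\ge2$,
\begin{equation}\label{block}
x_1\le x_{1n}\ \text{ and }\ \bar z_l=f_l(x_1)\quad\Longrightarrow\quad g_1=g_l=0 .
\end{equation}
Since $f_l$ is strictly increasing up to $x_{1n}$, any unit of $\T$ that dominates such a $\z$ agrees with it in components $1$ and $l$. By (P2), $\theta^*(\z)<1$, so the projection strictly improves each component in which $\g$ is positive. This proves \eqref{block}.

(a) Restrict to the data sets in $\mathcal U$ for which $x_{1j}$ and $\sum_{l\ge2}\bar z_{lj}$ are the same as in $D^0$ for every $j$. They form a non-empty open subset of an affine space of dimension $n(d-2)$. Suppose that two of them, $D\ne D'$, have equal statistics. Choose $j$ with $\z_j\ne\z_j'$, and let $\bar\z$ be the componentwise minimum of $\bar\z_j$ and $\bar\z'_j$. The sums are equal, so neither of $\z_j,\z'_j$ dominates the other, and $\z$ differs from both. Thus $\z$ belongs to both technologies and is strongly efficient in neither. It has the same direction in both. For each $l\ge2$, the hypothesis of \eqref{block} holds for $D$ or for $D'$. Hence $\g=\0$, a contradiction. So $S$ is injective on this set, and invariance of domain gives $k\ge n(d-2)$.

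(b) Now fix only $x_{11}=1$ and $x_{1n}=n$, which leaves dimension $nd-2$. Suppose that two such data sets $D\ne D'$ in $\mathcal U$ have equal statistics. The functions $f_l$ determine the data through their breakpoints. So, after exchanging $D$ and $D'$ if necessary, $f_l(\xi)<f'_l(\xi)$ for some $l\ge2$ and $\xi\in[1,n]$. Take a positive unit $\z$ with $x_1=\xi$, $\bar z_l=f_l(\xi)$, and $\bar z_r<\min\{f_r(\xi),f'_r(\xi)\}$ for all $r\ne1,l$. It lies in both technologies. As $d\ge3$, it is not strongly efficient in $\T(D)$, so $g_1=g_l=0$ by \eqref{block}. Its projection in $\T(D')$ therefore has first input $\xi$ and can still be improved in component $l$. This contradicts (P3). Again $S$ is injective, and $k\ge nd-2$.
\end{proof}

\begin{remark}
Proposition~\ref{P:B} below shows that $nd$ statistics suffice for all three properties. The assumption $d\ge3$ cannot be dropped. With one input and one output, the range direction of \citet{PTS04} uses two statistics and gives strongly efficient projections \citep[Section~5.2]{HTC24}.
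\end{remark}

\subsection{Properties in conflict with homogeneity}

\begin{lemma}\label{L:conflict}
No GS model satisfies both (P6) and (P10). No GS model satisfies all of (P2), (P9), and (P10).
\end{lemma}
\begin{proof}
Assume (P10). By Lemma~\ref{L:degree}, $p,q\ge0$ are not both zero.

Let $\z$ be strongly efficient and $0<\mu<\mu'<1$. Define $\z'=(\x',\y')$ by
\[
\x'=\frac{\mu^{-p}-1}{(\mu')^{-p}-1}\,\x,\qquad \y'=\frac{1-\mu^{q}}{1-(\mu')^{q}}\,\y,
\]
where a fraction with zero exponent is read as $1$. Both factors are at least $1$, so translation by $\z'-\z$ preserves positivity. It takes $\z$ to the strongly efficient unit $\z'$ and takes $\z[\mu]$ to $\z'[\mu']$. The score of the latter unit changes from $\mu$ to $\mu'$, so (P6) fails.

Now assume (P9) as well. If $p>0$, take a DMU with the smallest first input and halve its outputs. If $p=0$, take a DMU with the largest first output and double its inputs. The resulting unit $\z\in\T$ is not strongly efficient, and $\z[\mu]\notin\T$ for all $\mu>1$. Hence $\mu\theta^*(\z)>1$ for all $\mu>1$. So $\theta^*(\z)=1$, and (P2) fails.
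\end{proof}

\section{Extensions}\label{S5}

We now show that the obstructions of Section~\ref{S4} are the only ones. Table~\ref{Tab} names four sets of properties. The set $\mathcal H$ is attained by Theorem~\ref{T:full}, and the next subsection treats the other three.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccccccc}
\hline
Set&(P1)&(P2)&(P3)&(P4)&(P5)&(P6)&(P7)&(P8)&(P9)&(P10)\\
\hline
$\mathcal A$&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\\
$\mathcal B$&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&&\checkmark&\checkmark&&\checkmark\\
$\mathcal H$&\checkmark&&&\checkmark&\checkmark&&\checkmark&&\checkmark&\checkmark\\
$\mathcal R$&\checkmark&&&\checkmark&\checkmark&\checkmark&\checkmark&&\checkmark&\\
\hline
\end{tabular}
\caption{Four sets of properties. A tick marks membership.}\label{Tab}
\end{table}

\subsection{Directions with maximal sets of properties}

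The first construction combines homogeneity with (P2), (P3), and (P8). Its score is a graph analogue of the input indices of \citet{DK91} and relies on the familiar device of strictly positive multipliers.

\begin{proposition}\label{P:B}
For any path functions and any $p,q>0$, some GS model has all properties in $\mathcal B$ and is homogeneous of degree $(-p,q,1)$.
\end{proposition}
\begin{proof}
It suffices to define the rule for data in which each variable has maximum $1$. For general $D$, set $\g(\z,D)=C^{-1}\g(C\z,CD)$, where the diagonal matrix $C$ normalises $D$. This gives (P5) and preserves the other properties.

Write the facet inequalities of $\T$ as $\nn^T\bar\z\le h(\nn)$, with $\nn\ge\0$ and $\ones^T\nn=1$. Form the averages of all non-empty sets of these normals, and let $W$ be the finite set of those averages that are positive. At a strongly efficient unit, each component $l$ has $\nu_l>0$ for some active facet, since otherwise that component could be improved. So the average of the active normals belongs to $W$, and its inequality is tight at that unit.

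For $\nn\in W$ and positive $\z$, the function $t\mapsto\nn^T\overline{\z[1/t]}$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. Let $t_{\nn}(\z)$ be the point where it equals $h(\nn)$, and put
\[
E(\z)=\max_{\nn\in W}t_{\nn}(\z).
\]
Each $t_{\nn}$ satisfies $t_{\nn}(\z[\mu])=\mu t_{\nn}(\z)$ and increases strictly when any component of $\z$ improves. Hence $E$ has both features. The number $t_{\nn}(\z)-1$ has the sign of $\nn^T\bar\z-h(\nn)$. Thus $0<E\le1$ on the positive units of $\T$, and $E=1$ at strongly efficient units. At all other positive units of $\T$ we get $E(\z)<E(P(\z))=1$.

Choose the direction according to four cases.
\begin{enumerate}[1.]
\item If $\z$ is strongly efficient, take $\g=\ones$.
\item If $\z\in\T$ is not strongly efficient, use \eqref{steer} with $t=E(\z)$ and $\w=P(\z)$.
\item If $\z\notin\T$ and $E(\z)>1$, use \eqref{steer} with $t=E(\z)$ and $\w=\z[1/H(\z)]$. This direction is positive because $H(\z)>1$.
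\item If $\z\notin\T$ and $E(\z)\le1$, then $\z$ violates a facet inequality whose normal is not in $W$. This normal has a zero component $l$. Take $\g=\ones_l$. The whole path then violates the inequality, so the programme is infeasible.
\end{enumerate}
By Lemma~\ref{L:steer}, the score equals $E$ whenever the programme is feasible, and each $\z\in\T$ is projected onto $P(\z)$. All the required properties follow.
\end{proof}

The infeasibility in the fourth case cannot be removed, by Lemma~\ref{L:conflict}. The next model modifies the range directions of \citet{PTS04}.

\begin{proposition}\label{P:R}
For any path functions, some GS model has all properties in $\mathcal R$ and uses $2d$ statistics for every $n$. Another has all properties in $\mathcal A$.
\end{proposition}
\begin{proof}
Let $b_l=\max_j\bar z_{lj}$ and $r_l=b_l-\min_j\bar z_{lj}>0$. Choose $\kappa>0$ with $\kappa a_l(1/2)\ge1$ and $\kappa a_l(2)\le-1$ for all $l$, and put
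\begin{equation}\label{range}
g_l=\kappa\,(|b_l-\bar z_l|+r_l).
\end{equation}
Then $\bar\phi_l(2)\le b_l-r_l$ and $\bar\phi_l(1/2)>b_l$ for all $l$. So $\p(2)\in\T$ and $\p(1/2)\notin\T$, which gives attainment, (P4), and (P9). The direction scales with the variables and is unchanged by translations, which gives (P5) and (P6). For a unit $\z\in\T$,
\[
\bar\phi_l(\theta)=(1-\kappa a_l(\theta))\,\bar z_l+\kappa a_l(\theta)(b_l+r_l).
\]
At $\theta=\theta^*(\z)$ this is at most $b_l$, which forces $\kappa a_l(\theta)<1$. For this $\theta$, the expression is therefore increasing in $\bar z_l$. So $\theta$ is feasible for every unit dominated by $\z$, and (P7) follows.

For the second model, take the range-adjusted additive measure \citep{CPP99}
\[
\delta(\z)=\max\Bigl\{\sum_l(\bar w_l-\bar z_l)/r_l:\ \w\in\T,\ \w\succsim\z\Bigr\},\qquad\z\in\T .
\]
It vanishes exactly at strongly efficient units and increases strictly when $\z$ worsens. Where $\delta(\z)>0$, use \eqref{steer} with $t=1/(1+\delta(\z))$ and $\w=P(\z)$. At all other units use \eqref{range}. On $\T$ the score is $1/(1+\delta)$, which is invariant under scaling and translation, and the projection is $P$. Outside $\T$ the model coincides with the first one. Hence (P1)--(P9) hold.
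\end{proof}

The second model is a routine use of the idea of \citet{P16}. We include it only to complete the list below and claim no novelty for it.

\subsection{Attainable combinations}

\begin{theorem}\label{T:class}
Let $\mathcal P$ be a subset of the properties (P1)--(P10).
\begin{enumerate}[(a)]
\item Fix any path functions. Some GS model with these path functions has all properties in $\mathcal P$ if and only if $\mathcal P$ is contained in $\mathcal A$, $\mathcal B$, or $\mathcal H$.
\item Let $d\ge3$. Some summary-based GS model has all properties in $\mathcal P$ if and only if $\mathcal P$ is contained in $\mathcal R$ or $\mathcal H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Sufficiency follows from Theorem~\ref{T:full} and Propositions~\ref{P:B} and~\ref{P:R}. Conversely, let a model have the properties in $\mathcal P$. If $\mathcal P$ omits (P10), then $\mathcal P\subseteq\mathcal A$. Otherwise it omits (P6), by Lemma~\ref{L:conflict}. If it also omits (P9), then $\mathcal P\subseteq\mathcal B$. If it contains (P9), then Lemma~\ref{L:conflict} shows that the model fails (P2), and hence (P3) and (P8). So $\mathcal P\subseteq\mathcal H$.

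(b) Proposition~\ref{P:R} attains $\mathcal R$. The hyperbolic model, given by \eqref{power} and \eqref{prop} with $p=q=c=1$, attains $\mathcal H$. Conversely, $n\ge2k+3$ implies $k<n(d-2)$, so a summary-based model fails (P2), (P3), and (P8) by Theorem~\ref{T:ind}. It also fails (P6) or (P10) by Lemma~\ref{L:conflict}.
\end{proof}

In particular, a homogeneous model has at most eight of the ten properties. For $d\ge3$, a summary-based model has at most six. No GS model has all the properties of the hyperbolic model and one more.

\subsection{Numerical illustration}

Take one input, one output, the DMUs $(1,1)$ and $(2,2)$, linear paths, and $p=q=1$. The set $W$ in Proposition~\ref{P:B} corresponds to the inequalities $y-x\le0$, $y-3x\le-2$, and $3y-x\le4$. Therefore
\[
E(x,y)=\max\left\{\sqrt{y/x},\ \frac{1+\sqrt{1+3xy}}{3x},\ \frac{\sqrt{4+3xy}-2}{x}\right\}.
\]
The unit $\z=(10,2)$ lies on the boundary and has hyperbolic score $1$, although it wastes eight units of input. The model of Proposition~\ref{P:B} gives it the direction $(20,0)$, the score $3/5$, and the projection $(2,2)$. The scaled unit $\z[1/2]=(20,1)$ receives the score $3/10$. Homogeneity would assign $9/10$ to $\z[3/2]=(20/3,3)$. That unit lies outside $\T$, so its programme has to be infeasible.

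\section{Conclusions}\label{S6}

For VRS technologies and positive data, the properties of a path-based model are governed by how much its direction knows about the sample. Under any summary-based rule, homogeneity requires the form \eqref{power}. With at least three variables, such a rule cannot deliver indication, strongly efficient projections, or strict monotonicity. These limitations of the standard models therefore cannot be repaired by a better formula in a fixed number of continuous statistics. Once the whole sample is available, the path functions no longer restrict the attainable properties. Only two conflicts remain: homogeneity excludes translation invariance, and homogeneity with super-efficiency excludes indication.

Several questions are left open.
\begin{itemize}
\item For $p,q>0$ and path functions outside \eqref{power}, the number of statistics needed for homogeneity is known only to lie between $\lfloor(n-1)/2\rfloor$ and $nd$.
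\item Theorem~\ref{T:class}(b) does not cover one input and one output.
\item The model of Proposition~\ref{P:B} uses the facets of the technology, and we make no claim about its computational cost.
\end{itemize}

\appendix
\section{Proofs of selected lemmas}

\begin{proof}[Proof of Lemma~\ref{L:fibre}]
We may assume that $Q$ is a power of $[-1,1]$. Suppose that the claim fails. For each $\zeta\in S(Q^N)$ and each $i$, the set $\pi_i(S^{-1}(\zeta))$ is then a compact proper subset of $Q$. So it misses an interior point $c_i(\zeta)$ of $Q$. The compact sets $S(\pi_i^{-1}(c_i(\zeta)))$ do not contain $\zeta$. Hence $\zeta$ has an open neighbourhood $U_\zeta$ such that, for all $i$, the map $\pi_i$ omits $c_i(\zeta)$ on $S^{-1}(U_\zeta)$. By the Lebesgue number lemma, we can rescale $S$ so that every subset of $S(Q^N)$ lying in a cube of side $1$ is contained in some $U_\zeta$.

For $i=1,\dots,N$, let $C_i\subset Q^N$ be the set where every component of $S$ has distance at least $1/(2N)$ from $\mathbb Z+i/N$. A real number violates this bound for at most one $i$. Since $k<N$, the sets $C_i$ cover $Q^N$.

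Each $C_i$ is a finite disjoint union of compact pieces, each of which $S$ maps into a cube of side less than $1$. On each piece, $\pi_i$ therefore omits an interior point of $Q$. Compose $\pi_i$ with the radial retraction from that point onto $\partial Q$. This defines a continuous map $C_i\to\partial Q$ that agrees with $\pi_i$ wherever $\pi_i\in\partial Q$. Extend it by $\pi_i$ to the closed set $C_i\cup\pi_i^{-1}(\partial Q)$, and then by Tietze's theorem to a continuous map $F_i:Q^N\to Q$.

Each component of $F=(F_1,\dots,F_N)$ equals $1$, respectively $-1$, on the facet of the cube $Q^N$ where the corresponding coordinate equals $1$, respectively $-1$. By the Poincar\'e--Miranda theorem, $F$ has a zero. That point lies in some $C_i$, where $F_i$ takes values in $\partial Q$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:family}]
\emph{Construction.} Let $R$ be large, and put $t_i=\sigma_i=1$ for $i=0$ and $i=N+1$. For $i=0,\dots,N+1$ define
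\[
\z^i=\iota(R^{4i},R^{2i}),\qquad
L_i(\xi)=\sigma_iR^{2i-1}+\tau_i\xi,\qquad
\tau_i=t_i^{-p}\bigl(t_i^{-q}-\sigma_i/R\bigr)R^{-2i}.
\]
We identify $L_i$ with its graph. It passes through $\rho(\w^i)=(t_i^pR^{4i},t_i^{-q}R^{2i})$, and its intercept determines $\sigma_i$. Write $\asymp$ for equality up to positive factors bounded above and below in terms of $K,p,q$ only. For large $R$ we have $\tau_i\asymp R^{-2i}$. For $i=0,\dots,N$, the lines $L_i$ and $L_{i+1}$ then meet at $V_i=(\xi_i,\eta_i)$, where
\[
\xi_i=\frac{\sigma_{i+1}R^{2i+1}-\sigma_iR^{2i-1}}{\tau_i-\tau_{i+1}}\asymp R^{4i+1},\qquad
\eta_i=L_i(\xi_i)\asymp R^{2i+1}.
\]
Fix $R$ so large that, for all parameters, $\tau_0>\dots>\tau_{N+1}>0$ and, componentwise,
\begin{equation}\label{order}
V_{i-1}<\rho(\z^i)<V_i,\qquad V_{i-1}<\rho(\w^i)<V_i,\qquad i=1,\dots,N.
\end{equation}
From now on, $1\le i\le N$. The polygon $V_0\cdots V_N$ is the graph of an increasing concave function. Its $i$-th edge lies on $L_i$ and contains $\rho(\w^i)$ in its relative interior, and different edges have different slopes. So all vertices lie on or below $L_i$, and $\rho(\w^j)$ lies strictly below $L_i$ for $1\le j\le N$, $j\ne i$.

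Put $\nn_i=(\tau_i\ones/m,\ \ones/s)/(1+\tau_i)$. This vector is positive and its components sum to $1$. Define a unit $\bm u^i$ by
\[
\bar{\bm u}^i=\bar\w^i+\varepsilon\bigl((\nn_i^T\om_i)\ones-\om_i\bigr),\qquad\text{so that}\qquad\nn_i^T\bar{\bm u}^i=\nn_i^T\bar\w^i .
\]
By compactness of $Q^N$, we can fix $\varepsilon>0$ such that, for all parameters, every $\bm u^j$ is positive and $\rho(\bm u^j)$ lies strictly below $L_i$ for $j\ne i$. The data set consists of $\iota(V_0),\dots,\iota(V_N)$, the units $\bm u^1,\dots,\bm u^N$, and $n-2N-1$ further copies of $\iota(V_0)$. It belongs to $\D_n$ and depends continuously on the parameter.

(a) The inequality $\nn_i^T\bar\z\le\nn_i^T\bar\w^i$ says that the point $(\ones^T\x/m,\ \ones^T\y/s)$ lies on or below $L_i$. It holds whenever $\rho(\z)$ lies on or below $L_i$, and it holds for $\bm u^i$. So it holds for all DMUs, and hence on $\T$. The unit $\w^i$ lies on the segment from $\iota(V_{i-1})$ to $\iota(V_i)$, so it belongs to $\T$. As $\nn_i>\0$, it is strongly efficient.

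(b) Let $\om_i=\0$, so that $\bm u^i=\w^i$. All DMUs then satisfy $\max_ly_l\le L_i(\min_lx_l)$. This condition defines a convex set and is preserved when a unit worsens, so it holds on $\T$. Let $\z$ be as in the statement, write $\rho(\z)=(\xi,\eta)$, and suppose that $\eta<L_i(\xi)$.

If $\z^i\succsim\z$, then \eqref{order} gives $\xi>\xi_{i-1}$ and $\eta<\eta_i$. If $\z\succsim\z^i$, then
\[
L_i(\xi_{i-1})=\eta_{i-1}<R^{2i}\le\eta<L_i(\xi)\le L_i(R^{4i})<\eta_i,
\]
and the same two inequalities follow. Thus $\z$ lies in the open set of units whose image $(\xi,\eta)$ under $\rho$ satisfies
\[
\xi>\xi_{i-1},\qquad\eta<\eta_i,\qquad\eta<L_i(\xi).
\]
Each such unit is dominated by $\iota(\xi',L_i(\xi'))$ with $\xi'=\min\{\xi,\xi_i\}$, a point of the segment from $\iota(V_{i-1})$ to $\iota(V_i)$. So this open set is contained in $\T$, which contradicts $\z\in\partial\T$. Therefore $\eta=L_i(\xi)$.

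(c) Let $\om_i=\ones_l$. Then $\bm u^i$ is strictly better than $\w^i$ in every component except $l$. For small $\lambda>0$, the unit $(1-\lambda)\w^i+\lambda\bm u^i\in\T$ strictly dominates $\z$. Hence $\z$ is interior to $\T$.
\end{proof}

\end{document}
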